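# UNIFORM DETERMINACY AND STABILITY OF NASH EQUILIBRIUM

Claude

*Autonomous unpublished manuscript*

**Abstract**

For games on compact semialgebraic strategy sets, one small change in the agents' private costs is shown to make equilibrium determinate throughout a ball of smooth games. Given $r\ge2$, there are orders $s$ and $m$, depending only on $r$ and the strategy sets, such that private costs of $\mathcal C^r$ norm at most $\varepsilon$ can be chosen with the following effects on every game in the unit ball of $\mathcal C^s$. The number of variational Nash equilibria is polynomially bounded in $1/\varepsilon$, and so is the number of atoms in any mixed equilibrium. If the strategy sets are convex, some variational equilibrium is Hölder stable with exponent $1/m$ and a constant that is uniform over the ball. Examples show that $s$ and $m$ must grow at least exponentially with the number of agents, and that no bounded family of smooth perturbations serves for all smooth games.

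**Keywords:** *Nash equilibrium, multi-agent optimization, private costs, Hölder stability, semialgebraic sets, multiplicity, mixed strategies*

## 1 Introduction

A model of competing agents is useful to the extent that its equilibria are few in number and respond moderately to errors in the data. Rockafellar [18] approached these matters through multi-agent optimization. He asked when an equilibrium is strongly stable, meaning that it extends to a locally unique Lipschitz function of the perturbations. Exact criteria for such behavior have since been found under various constraint structures [7], [14].

Strong stability has to fail somewhere, however. A path of games along which the number of equilibria changes must pass through a game that lacks it. Smoothness offers no protection there: already for one agent, any nonempty closed subset of the strategy set is the solution set for some $\mathcal C^\infty$ objective. Tilting the objectives linearly, as in [18], merely moves the trouble to other games. The question taken up here is whether a small nonlinear tilt, chosen without knowing how the agents interact, can leave *no* exceptional games.

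Agent $k$, for $k=1,\dots,N$, selects $x_k$ from a nonempty compact set $C_k\subset\mathbb R^{n_k}$. It will be assumed throughout that $C_k$ is *semialgebraic*, that is, a finite union of sets defined by finitely many polynomial equations and inequalities. This covers polytopes, balls, compact spectrahedra and finite sets. Fix compact convex sets $X_k$ having $C_k$ in their interiors, and put $C=\prod_k C_k$, $X=\prod_k X_k$ and $n=\sum_k n_k$.

A *game* is a tuple $f=(f_1,\dots,f_N)$ of functions on $X$, with $f_k$ to be minimized in $x_k$. The norm $\|\cdot\|_s$ is the largest absolute value on $X$ of a partial derivative of order at most $s$ of any component. Write

$$F_f(x)=(\nabla_{x_1}f_1(x),\dots,\nabla_{x_N}f_N(x)),$$

and let $N_C(x)=\prod_kN_{C_k}(x_k)$ be the limiting normal cone [19].

**Definition 1.1** (variational equilibrium, exact and approximate). *For $\delta\ge0$ let*

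$$E_\delta(f)=\{x\in C \mid \operatorname{dist}(-F_f(x),N_C(x))\le\delta\}.\tag{1.1}$$

*The elements of $E(f)=E_0(f)$ are the variational Nash equilibria of $f$.*

For convex sets this is the equilibrium concept of [18]. It includes all local and classical Nash equilibria, and it reduces to the classical concept when, in addition, each $f_k$ is convex in $x_k$. The approximate equilibria account for errors in the game, since

$$E(f')\subset E_\delta(f)\quad\text{when }\sqrt n\,\|f'-f\|_1\le\delta.\tag{1.2}$$

**Definition 1.2** (private costs and mixed equilibrium). *A private cost is a game $\varphi$ in which each $\varphi_k$ depends only on $x_k$. A belief of agent $k$ is a probability measure $\nu$ on $\prod_{j\ne k}C_j$. The best replies to it are the minimizers over $C_k$ of $\int f_k(\cdot,x_{-k})\,d\nu(x_{-k})$. A mixed equilibrium is a tuple of probability measures $\mu_k$ on $C_k$, each supported on the best replies to the product of the others.*

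**Theorem 1.3** (uniform determinacy and stability). *Let $r\ge2$ be an integer. There are integers $s$ and $m$, depending only on $r$ and the sets $C_k$, and a constant $c$, depending also on $X$, with the following property. For each $\varepsilon\in(0,1]$ there are a polynomial private cost $\varphi$ with $\|\varphi\|_r\le\varepsilon$ and an integer $J\le c\,\varepsilon^{-c}$ such that, for every $\mathcal C^s$ game $f$ with $\|f\|_s\le1$:*

(a) *The set $E(f+\varphi)$ has at most $J$ points. For every $\delta>0$, the set $E_\delta(f+\varphi)$ can be covered by $J$ balls of radius $J\delta^{1/m}$.*

(b) *If the sets $C_k$ are convex, there is an equilibrium $\bar x\in E(f+\varphi)$ such that*

$$\operatorname{dist}(\bar x,E(f'))\le J\,\|f'-(f+\varphi)\|_1^{1/m}\quad\text{for every }\mathcal C^1\text{ game }f'.\tag{1.3}$$

(c) *In the game $f+\varphi$, no agent has more than $J$ best replies to any belief. Hence each component of each mixed equilibrium is supported on at most $J$ points.*

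The order of the quantifiers is the essential feature. The private cost comes first, and the game may then be chosen adversarially. Equilibria are unaffected by positive scaling, so the bound $1$ can be replaced by any $R\ge\varepsilon$, with the number of equilibria then polynomial in $R/\varepsilon$. In the parametric framework of [18], a single $\varphi$ thus serves every parameter value in a compact set, and $m$ does not depend on the number of parameters.

Call a family of $\mathcal C^\infty$ games *bounded* if each norm $\|\cdot\|_s$ is bounded on it.

**Corollary 1.4** (generic private costs). *For any bounded family of $\mathcal C^\infty$ games, there is an open dense set of $\mathcal C^\infty$ private costs $\varphi$ for which* (a), (b), (c) *hold throughout the family, with $J$ and $m$ depending on the family and on $\varphi$. There is a residual set of $\mathcal C^\infty$ private costs for which they hold for every game that is real-analytic on a neighborhood of $X$, with $J$ and $m$ depending also on the game.*

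The familiar finiteness theorems discard an exceptional set of games. This is so for the results of Wilson [23] and Harsanyi [12] on finite games, Dubey [9] and Anderson and Zame [1] on pure equilibria of smooth games, and Bich and Fixary [3] on polynomial games. It is also so for the results of Drusvyatskiy, Ioffe and Lewis [8] on tilted semialgebraic problems. For separable games, Stein, Ozdaglar and Parrilo [20] show that each mixed strategy is equivalent to a finitely supported one, which does not restrict the supports of all equilibria.

The closest precedent I know is Tougeron's theorem [21] that a generic family of mappings with finitely many parameters has only zeros of finite multiplicity. Mas-Colell and Nachbar [15] study the corresponding question about critical equilibria in economics. In Tougeron's theorem the bound on multiplicity grows with the number of parameters, and the perturbation may couple all the variables. Here the family is an infinite-dimensional ball, and each agent's perturbation involves only that agent's decision.

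The private costs will be built from small ripples, one for each coordinate, with rapidly increasing frequencies. The use of oscillations that are small in one norm and dominant in a stronger one goes back to Nash [17]. Section 2 shows that each ripple controls one more variable, and Section 3 adapts this to normal cones. Section 4 returns to strong stability, and Section 5 shows what cannot be improved.

## 2 Multiplicity under rapid oscillation

Let $\mathcal O$ be the ring of real formal power series in finitely many variables, with maximal ideal $\mathfrak m$. The *multiplicity* of a tuple $G=(G_1,\dots,G_q)$ in $\mathcal O$ is $\dim\mathcal O/(G)$, where $(G)$ is the ideal it generates [2]. The multiplicity of a smooth mapping at a point is that of its Taylor series there. We have

$$\dim\mathcal O/(G)\le d\iff\dim\mathcal O/((G)+\mathfrak m^{d+1})\le d.\tag{2.1}$$

Indeed, under the condition on the right, two consecutive ideals in the chain $(G)+\mathfrak m^j$, $j=0,\dots,d+1$, must coincide. Nakayama's lemma then gives $\mathfrak m^d\subset(G)$. The other implication is obvious.

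The condition on the right is a rank condition, as in the multiplicity operators of Binyamini and Novikov [4]. Let $\mathcal P_d$ be the space of polynomials of degree at most $d$ in $x-a$, with the Euclidean norm of the coefficients. For $G$ of class $\mathcal C^d$ near $a$, let $L:\mathcal P_d^q\to\mathcal P_d$ take $(p_1,\dots,p_q)$ to the Taylor polynomial of degree $d$ of $\sum_i p_iG_i$ at $a$. Define

$$\sigma_d(G,a)=\operatorname{dist}\big(L,\ \{L' \mid \operatorname{codim}\operatorname{range}L'\ge d+1\}\big).\tag{2.2}$$

This is a continuous semialgebraic function of the derivatives of $G$ at $a$ of order at most $d$. By (2.1), a smooth $G$ has multiplicity at most $d$ at $a$ exactly when $\sigma_d(G,a)>0$.

**Lemma 2.1** (separated near-zeros). *Let $G:\mathbb R^n\to\mathbb R^q$ be $\mathcal C^{d+1}$ on the ball of radius $\beta\le1$ around $a$, with derivatives of order at most $d+1$ bounded there by $K$. Suppose the ball contains points $a_0,\dots,a_d$ at mutual distances at least $\rho>0$, with $|G(a_j)|\le\delta$. Then*

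$$\sigma_d(G,a)\le c_1(K\beta+\delta\rho^{-d}),$$

*where $c_1$ depends only on $n,q,d$.*

**Proof.** We use Kergin interpolation, as is done for clustered zeros in [10]. For a $\mathcal C^d$ function $h$, the polynomial

$$\mathcal Ih(x)=\sum_{j=0}^d\int_{S_j}D^jh\Big(a_0+\sum_{l=1}^jt_l(a_l-a_0)\Big)[x-a_0,\dots,x-a_{j-1}]\,dt$$

agrees with $h$ at $a_0,\dots,a_d$ [16]. Here $S_j=\{t\in\mathbb R^j_+\mid\sum_l t_l\le1\}$, which has volume $1/j!$. For $h=\sum_i p_iG_i$ with $|p|\le1$, termwise comparison with Taylor's formula gives $|\mathcal Ih-Lp|=O(K\beta)$.

The polynomials

$$\ell_j(x)=\prod_{l\ne j}\frac{(x-a_l)\cdot(a_j-a_l)}{|a_j-a_l|^2}$$

lie in $\mathcal P_d$ and have norm $O(\rho^{-d})$. They equal $1$ at $a_j$ and $0$ at the other points. The linear mapping $L'p=\mathcal Ih-\sum_jh(a_j)\ell_j$ therefore takes its values among the polynomials vanishing at all $d+1$ points, a subspace of codimension $d+1$. It satisfies $\|L'-L\|=O(K\beta+\delta\rho^{-d})$. ∎

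The next lemma is the heart of the argument. What matters is that its bound does not depend on the compact set $\mathcal A$.

**Lemma 2.2** (one more variable and one more equation). *Let $d,r\ge1$. Let $\mathcal A$ be a set of tuples $(G_1,\dots,G_q,h)$ of formal power series in $(u,t)$, with $t$ a scalar variable, that is compact under coefficientwise convergence. Suppose that $G(u,0)$ has multiplicity at most $d$, as a tuple of series in $u$, for every member of $\mathcal A$. Then for all sufficiently large $\lambda$, all $\theta\in\mathbb R$ and all members of $\mathcal A$, the tuple*

$$\big(G,\ h-\lambda^{-r}\cos(\lambda t+\theta)\big)\tag{2.3}$$

*has multiplicity at most $d^+=2d^2(rd+1)$.*

**Proof.** Suppose the conclusion fails for $\lambda^\nu\to\infty$, phases $\theta^\nu$, and tuples $(G^\nu,h^\nu)$ converging to $(G,h)\in\mathcal A$. Put $\kappa=rd+1$, $e=2d\kappa$ and $S=de+1=d^++1$.

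Choose $b_1,\dots,b_d\in\mathcal O$ spanning $\mathcal O/(G,t)$. Then $\mathcal O=\sum_j\mathbb Rb_j+(G)+t\mathcal O$. Substituting this identity into itself repeatedly shows that the linear mapping

$$(c_1,\dots,c_d,p_1,\dots,p_q)\mapsto\sum_jc_j(t)b_j+\sum_ip_iG_i\in\mathcal O/\mathfrak m^S$$

is onto, where the $c_j$ are polynomials of degree less than $S$ and $p_i\in\mathcal O/\mathfrak m^S$. These spaces are finite-dimensional. Hence for large $\nu$ the corresponding mappings for $G^\nu$ are onto as well, with uniformly bounded right inverses.

It follows that the $b_j$ generate $\mathcal O/((G^\nu)+\mathfrak m^S)$ as a module over $\mathbb R[t]$. Moreover, in that ring

$$h^\nu b_j=\sum_lc^\nu_{jl}(t)\,b_l,\tag{2.4}$$

where the polynomials $c^\nu_{jl}$ have degrees and coefficients bounded independently of $\nu$.

Write $\lambda=\lambda^\nu$ and $\psi(t)=\lambda^{-r}\cos(\lambda t+\theta^\nu)$, and let

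$$B=\mathcal O/((G^\nu,h^\nu-\psi)+\mathfrak m^S),\qquad\Delta(t)=\det(\psi(t)I-c^\nu(t)).$$

In $B$ we may replace $h^\nu$ by $\psi$ in (2.4). Multiplication by the adjugate matrix then shows that $\Delta$ annihilates every $b_j$, and therefore all of $B$.

We claim that $\Delta$ vanishes at $0$ to order at most $e$ when $\nu$ is large. The determinant is monic of degree $d$ in $\psi$. In terms of $\zeta(t)=\exp(\mathrm i(\lambda t+\theta^\nu))$, it thus has the form

$$\Delta=(2\lambda^r)^{-d}\zeta^d+\sum_{l=-d}^{d-1}\beta_l(t)\zeta^l,$$

where the polynomials $\beta_l$ have bounded degrees and coefficients. With $D=d/dt$, apply the operator

$$\mathcal D=\prod_{l=-d}^{d-1}(D-\mathrm il\lambda)^\kappa,$$

which has order $e$. The first term of $\Delta$ yields a function of constant modulus $2^{-d}((2d)!)^\kappa\lambda^{e-rd}$. Each of the others yields

$$\zeta^l\prod_{l'\ne l}(D+\mathrm i(l-l')\lambda)^\kappa\,D^\kappa\beta_l,$$

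whose value at $0$ is $O(\lambda^{e-\kappa})=O(\lambda^{e-rd-1})$. Hence $\mathcal D\Delta(0)\ne0$ for large $\nu$, and the claim follows.

Consequently $t^e=0$ in $B$, so $B$ is spanned by the $de$ elements $t^ib_j$ with $0\le i<e$. By (2.1), the tuple (2.3) has multiplicity at most $de=d^+$, a contradiction. ∎

## 3 Adaptation to variational equilibrium

To bring Lemma 2.2 to bear, we replace the normal cone condition by $n$ equations. The following facts about semialgebraic sets will be used [5]:

- They admit finite partitions into $\mathcal C^\infty$ semialgebraic submanifolds, called *strata*.
- Passing to the closure or Zariski closure preserves dimension, and $\operatorname{cl}A\setminus A$ has smaller dimension than a nonempty set $A$.
- Sets defined by first-order formulas are semialgebraic.
- A positive nondecreasing semialgebraic function of $\varepsilon\in(0,1]$ is bounded below by $c^{-1}\varepsilon^c$ for some $c$.

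Fix a partition of each $C_k$ into strata $M$, and write

$$NM=\{(x_k,z_k)\mid x_k\in M,\ z_k\perp T_{x_k}M\}.$$

This is a semialgebraic manifold of dimension $n_k$. Scalar coordinates of $x\in\mathbb R^n$ will be denoted by $x^1,\dots,x^n$.

**Lemma 3.1** (monic equations for the normal cone). *After an invertible linear change of variables in each $\mathbb R^{n_k}$ separately, there is a polynomial mapping $P(x,w)=(P_i(x^i,w))_{i=1}^n$, with $P_i$ monic in $x^i$, such that*

$$P(x,x+z)=0\quad\text{whenever }z\in N_C(x).\tag{3.1}$$

**Proof.** It suffices to treat one agent, so we drop the index $k$. A regular normal to $C$ at a point of a stratum $M$ is orthogonal to $M$. Hence the graph of $N_C$ lies in $\Lambda=\bigcup_M\operatorname{cl}NM$, which has dimension $n$.

Let $I\subset\mathbb R[x,z]$ be the ideal of polynomials vanishing on $\Lambda$. Let $I_\infty$ be the ideal generated by their homogeneous parts of highest degree. The two ideals have the same affine Hilbert function, so the complex zero set $V$ of $I_\infty$ is a cone of dimension $n$ [6, Chapter 9].

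Let $\mathcal S$ be the space of complex symmetric $n\times n$ matrices, and consider

$$T=\{(Q,x,z)\in\mathcal S\times V\mid x\ne0,\ z+Qx=0\}.$$

For $x\ne0$ the mapping $Q\mapsto Qx$ is onto $\mathbb C^n$, so $\dim T\le\dim\mathcal S$. Every nonempty fiber of the projection $T\to\mathcal S$ has positive dimension, because $V$ is a cone. The image of $T$ therefore lies in a proper algebraic subset of $\mathcal S$. Choose a real positive definite $Q$ outside that subset, and put $w=z+Qx$.

Now $V$ meets $\{w=0\}$ only at the origin. By the Nullstellensatz, $I_\infty+(w^1,\dots,w^n)$ contains all homogeneous polynomials of sufficiently high degree. Induction on degree shows that $\mathbb R[x,z]/I$ is a finitely generated module over $\mathbb R[w]$. Each of its elements thus satisfies a monic equation over $\mathbb R[w]$.

Finally, pass to the variable $\tilde x=Q^{1/2}x$. Normals become $\tilde z=Q^{-1/2}z$, and $w=Q^{1/2}(\tilde x+\tilde z)$. The monic equations for the coordinates of $\tilde x$ give (3.1). ∎

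This change of variables preserves private costs and alters norms only by constant factors, which scaling absorbs. We therefore assume that it has been made. Define

$$d_0=\prod_{i=1}^n\deg_{x^i}P_i,\qquad d_{j+1}=2d_j^2(rd_j+1),\qquad m=d_n,\qquad s=m+2.\tag{3.2}$$

In the rest of this section, $c$ denotes constants that depend only on $r$, $C$ and $X$.

**Lemma 3.2** (uniform multiplicity). *For every $\varepsilon\in(0,1]$ there are $\eta\in(0,1]$, a number $\tau\ge c^{-1}\varepsilon^c$, and a $\mathcal C^\infty$ private cost $\varphi$ with $\|\varphi\|_r\le\varepsilon$ and $\|\varphi\|_s\le c/\tau$, such that the mapping*

$$G_F(x)=P\big(x,\ x-\eta[F(x)+F_\varphi(x)]\big)\tag{3.3}$$

*satisfies $\sigma_m(G_F,a)\ge\tau$ for every $a\in C$ and every $\mathcal C^m$ mapping $F:X\to\mathbb R^n$ with $\|F\|_m\le2$.*

**Proof.** Only the Taylor polynomial of degree $m$ of $F$ at $a$ matters. We may thus let $F$ range over the compact set $\mathcal K$ of polynomial mappings of degree at most $m$ whose derivatives at some point of $C$ are all bounded by $2$.

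*Step 1: the ripples.* Given $\eta$, frequencies $\lambda_i\ge2$ and phases $\theta_i$, put

$$\psi^i(t)=\lambda_i^{-r}\cos(\lambda_it+\theta_i).$$

Since $|(\psi^i)'|\le1/2$, the mapping $t\mapsto t+\psi^i(t)$ is a diffeomorphism of $\mathbb R$. Define $\varphi^i$ by $\varphi^i(0)=0$ and

$$\eta\,(\varphi^i)'(t+\psi^i(t))=\psi^i(t).\tag{3.4}$$

Let $\varphi_k$ be the sum of the terms $\varphi^i(x^i)$ over the coordinates belonging to agent $k$. For fixed $\eta$, the derivatives of $\varphi^i$ of orders $1,\dots,r$ tend uniformly to $0$ as $\lambda_i\to\infty$.

*Step 2: choice of the frequencies.* Let $Y$ be a compact box containing $C+[-1,1]^n$. For $j=0,\dots,n$, consider the system of functions

$$P(x,y-\eta F(x)),\qquad x^i-y^i-\psi^i(y^i)\quad(i\le j)\tag{3.5}$$

in the variables $x,y^1,\dots,y^j$, with the other coordinates of $y$ held fixed. We arrange inductively that it has multiplicity at most $d_j$ at every point of $C\times Y$, for every $F\in\mathcal K$ and all phases.

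When $j=0$ and $\eta=0$, the system consists of one monic polynomial in each $x^i$, so its multiplicity is at most $d_0$. By compactness and the continuity of $\sigma_{d_0}$, this persists for some $\eta\in(0,1]$, which we now fix.

To pass from $j$ to $j+1$, apply Lemma 2.2 with $u$ the increment in $(x,y^1,\dots,y^j)$ and $t$ the increment in $y^{j+1}$. The tuples in $\mathcal A$ are the Taylor series of (3.5) together with that of $h=x^{j+1}-y^{j+1}$. They form a compact set as the base point, $F$ and the earlier phases vary. The base value of $y^{j+1}$ only shifts the new phase. Thus every sufficiently large $\lambda_{j+1}$ works. Take it also so large that the derivatives of $\varphi^{j+1}$ of orders $1,\dots,r$ are at most $\varepsilon$ in absolute value.

When $j=n$, the last $n$ functions in (3.5) define the smooth graph $y=x-\eta F_\varphi(x)$, by (3.4). For $x\in C$ this point $y$ lies in $Y$. Eliminating $y$ preserves multiplicity and leaves exactly $G_F$. Hence $\sigma_m(G_F,a)>0$ for all $a\in C$, all $F\in\mathcal K$ and all phases. By compactness it has a positive lower bound.

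*Step 3: dependence on $\varepsilon$.* Call $(\varepsilon,\tau)\in(0,1]^2$ admissible if there are $\eta\in(0,1]$ and $\lambda_i\ge2$ such that, for all phases:

- the derivatives of the $\varphi^i$ of orders $1,\dots,r$ are bounded by $\varepsilon$;
- those of orders $1,\dots,s$ are bounded by $1/\tau$;
- $\sigma_m(G_F,a)\ge\tau$ for all $a\in C$ and $F\in\mathcal K$.

By (3.4), the derivatives of $\varphi^i$ of positive order at a point are rational functions of $\eta$, $\lambda_i$, and the cosine and sine of $\lambda_it+\theta_i$. Since the phases are arbitrary, this cosine and sine range independently of the point over the whole unit circle. Admissibility is therefore a semialgebraic condition.

By Step 2, the supremum of the admissible $\tau$ is positive for each $\varepsilon$. It is nondecreasing in $\varepsilon$, so it is at least $c^{-1}\varepsilon^c$. Take an admissible $\tau$ exceeding half the supremum, and set the phases equal to $0$. Integration gives $\|\varphi\|_r\le c\varepsilon$ and $\|\varphi\|_s\le c/\tau$. Replacing $\varepsilon$ by $\varepsilon/c$ finishes the proof. ∎

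**Proof of Theorem 1.3.** Obtain $\eta,\tau,\varphi^0$ from Lemma 3.2 with $\varepsilon/2$ in place of $\varepsilon$. Choose a polynomial private cost $\varphi$ with $\|\varphi-\varphi^0\|_s\le\varepsilon/2$. Since $s\ge r$, we have $\|\varphi\|_r\le\varepsilon$.

Let $\|f\|_s\le1$ and $\bar f=f+\varphi$. The mapping $F=F_{\bar f-\varphi^0}$ has $\|F\|_{m+1}\le2$. Hence

$$G(x)=P(x,x-\eta F_{\bar f}(x))$$

satisfies $\sigma_m(G,a)\ge\tau$ on $C$. It also satisfies $\|G\|_{m+1}\le K$ with $K=c\tau^{-c}$.

(a) Let $0<\delta\le1$ and $x\in E_\delta(\bar f)$. Choose $z\in N_C(x)$ with $|z+F_{\bar f}(x)|\le\delta$. Since $N_C(x)$ is a cone, (3.1) gives $P(x,x+\eta z)=0$. Therefore $|G(x)|\le c_2\delta$ for a constant $c_2$. Put

$$\beta=\min\{1,\ \operatorname{dist}(C,\operatorname{bdry}X),\ \tau/(4c_1K)\},\qquad\rho=(4c_1c_2\delta/\tau)^{1/m}.$$

By Lemma 2.1, no ball of radius $\beta$ centered in $C$ contains $m+1$ points of $E_\delta(\bar f)$ at mutual distances at least $\rho$. Since $c\beta^{-n}$ such balls cover $C$, any $\rho$-separated subset of $E_\delta(\bar f)$ has at most $cm\beta^{-n}$ points. The balls of radius $\rho$ around a maximal such subset cover $E_\delta(\bar f)$.

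This gives the covering assertion with an integer $J_0\le c\varepsilon^{-c}$ in place of $J$. Requiring $J_0\ge\operatorname{diam}C$ takes care of $\delta>1$. Letting $\delta\to0$ shows that $E(\bar f)$ has at most $J_0$ points.

(b) For a $\mathcal C^1$ game $f'$, define on $\mathbb R^n$

$$\Psi_{f'}(x)=x-\operatorname{proj}_C\big(x-F_{f'}(\operatorname{proj}_Cx)\big).$$

The zero set of this continuous mapping is $E(f')$. It differs from the identity by a bounded mapping, so its degree on large balls is $1$. The finitely many points of $E(\bar f)$ thus have indices summing to $1$.

For $\delta>0$, let $U_\delta$ be the open $J_0\delta^{1/m}$-neighborhood of $E_\delta(\bar f)$. By (a), each connected component of $U_\delta$ has diameter at most $4J_0^2\delta^{1/m}$. These components partition $E(\bar f)$, and the partition becomes finer as $\delta$ decreases. Only finitely many partitions occur.

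Going from the coarsest partition to the finest, choose in each a class with nonzero index sum inside the class chosen before. This is possible because index sums are additive. Let $\bar x$ belong to the last class. Then, for every $\delta>0$, the mapping $\Psi_{\bar f}$ has nonzero degree on the component $U$ of $U_\delta$ containing $\bar x$.

Given $f'\ne\bar f$, take $\delta=\sqrt n\,\|f'-\bar f\|_1$. By (1.2), all equilibria of the games on the segment from $\bar f$ to $f'$ lie in $E_\delta(\bar f)$, which misses the boundary of $U$. Homotopy invariance of degree yields a point of $E(f')$ in $U$. This proves (1.3), and preserves (a), with $J=4nJ_0^2$.

(c) Given a belief $\nu$ of agent $k$, the function $g=\int f_k(\cdot,x_{-k})\,d\nu$ has $\|g\|_s\le1$. Apply (a) to the game in which agent $k$ has objective $g(x_k)$ and the others have objective $0$. Fix a minimizer of $\varphi_j$ over $C_j$ for each $j\ne k$. Together with these, every minimizer of $g+\varphi_k$ over $C_k$ forms a variational equilibrium. There are therefore at most $J$ such minimizers. ∎

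**Proof of Corollary 1.4.** Given a bounded family $\mathcal F$, a smooth private cost $\varphi^0$ and an order $r$, put

$$R=1+\sup_{f\in\mathcal F}\|f+\varphi^0\|_s.$$

Theorem 1.3, scaled to the ball of radius $R$, supplies $\varphi$ with $\|\varphi\|_r$ as small as we please. Every private cost within $\|\cdot\|_s$-distance $1$ of $\varphi^0+\varphi$ then has the required properties. This proves the first assertion.

Every real-analytic game belongs to one of the bounded families

$$\{f\mid\|f\|_l\le j^{l+1}\,l!\ \text{ for all }l\},\qquad j=1,2,\dots$$

Intersecting the corresponding open dense sets proves the second assertion. ∎

## 4 Application to stability of mixed equilibrium

Without convexity of the agents' problems, local Nash equilibria need not exist. Mixed equilibria always exist for continuous games [11]. Their stability is hard to approach directly, because the objective faced by an agent ranges over an infinite-dimensional family. Finite support and nondegeneracy accordingly appear as assumptions in computational work such as [22]. Theorem 1.3(c) removes this obstacle and lets the transversality method of Harsanyi [12] operate.

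**Definition 4.1** (strong stability of mixed equilibrium). *A mixed equilibrium $\bar\mu$ of a $\mathcal C^2$ game $\bar f$ is strongly stable if it has a weak neighborhood $\mathcal W$ such that every game near $\bar f$ in $\|\cdot\|_2$ has exactly one mixed equilibrium in $\mathcal W$, and this equilibrium is a Lipschitz function of the game with respect to the Wasserstein distance $W_1$.*

**Theorem 4.2** (strong stability through private costs). *Let $s,\varphi,J$ be as in Theorem 1.3, and let $\Pi$ be the space of polynomial private costs of degree at most $3J$. Let $\|f\|_s\le1/2$. Then, for almost every $\pi\in\Pi$ with $\|\pi\|_s\le1/2$, the game $f+\varphi+\pi$ has only finitely many mixed equilibria, all finitely supported and strongly stable. For each $\mathcal C^\infty$ game, the $\mathcal C^\infty$ private costs having this effect form an open dense set.*

**Proof.** Put $\bar f=f+\varphi+\pi$.

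*Step 1: a finite system.* A *type* assigns to each agent an integer $l_k\in\{1,\dots,J\}$ and strata $M_{k1},\dots,M_{kl_k}$ of $C_k$. There are finitely many types. For each type, let $\Omega$ be the manifold of tuples $\omega=(x_{ki},\alpha_{ki},v_k)$ in which the points $x_{ki}\in M_{ki}$ are distinct for each $k$, the real weights satisfy $\sum_i\alpha_{ki}=1$, and $v_k\in\mathbb R$.

Let $g_k$ be the integral of $\bar f_k(\cdot,x_{-k})$ against the product of the measures $\sum_i\alpha_{ji}\delta_{x_{ji}}$ for $j\ne k$. Consider the equations

$$g_k(x_{ki})=v_k,\qquad d(g_k|_{M_{ki}})(x_{ki})=0\qquad\text{for all }k,i.\tag{4.1}$$

Their number equals $\dim\Omega$. By Theorem 1.3(c), each mixed equilibrium gives a solution of some type when *all* best replies are listed, the unused ones with weight $0$.

Let $\Sigma_k=\bigcup_M(\operatorname{cl}NM\setminus NM)$, the union being over the strata of $C_k$. This set has dimension less than $n_k$. Call a solution *regular* if:

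(i) the Jacobian of (4.1) in $\omega$ is nonsingular;

(ii) no weight $\alpha_{ki}$ is zero;

(iii) $(x_{ki},-\nabla g_k(x_{ki}))\notin\Sigma_k$ for all $k,i$;

(iv) the Hessian of $g_k|_{M_{ki}}$ at $x_{ki}$ is nonsingular for all $k,i$.

*Step 2: for almost every $\pi$, all solutions are regular.* Let $\Phi(\omega,\pi)$ consist of $\omega$ together with the values, gradients and Hessians of the $g_k$ at the points $x_{ki}$. By Hermite interpolation, polynomials of degree at most $3J$ can prescribe these data arbitrarily. As $s\ge3$, the mapping $\Phi$ is a $\mathcal C^1$ submersion.

The system (4.1) says that $\Phi(\omega,\pi)$ lies in a semialgebraic submanifold $Z$ of codimension $\dim\Omega$. Thus $\Phi^{-1}(Z)$ is a $\mathcal C^1$ manifold of dimension $\dim\Pi$. Sard's theorem for its projection to $\Pi$ gives (i) for almost every $\pi$.

The failure of (ii), (iii) or (iv) defines a semialgebraic subset of $Z$ of smaller dimension. For (iv), note that the Hessian on a stratum is the restriction of the ambient Hessian plus a term depending only on the point and the gradient. The preimages of these subsets are finite unions of manifolds of dimension less than $\dim\Pi$, so their projections to $\Pi$ are null.

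*Step 3: regularity implies strong stability.* Let $\bar\mu$ be an equilibrium whose associated solution $\bar\omega$ is regular, with points $\bar x_{ki}$ and objectives $\bar g_k$. Its weights are positive by (ii). Choose small closed balls $B_{ki}$ around the $\bar x_{ki}$, disjoint for each $k$. We claim that, for every $g$ sufficiently near $\bar g_k$ in $\|\cdot\|_2$:

(∗) All minimizers of $g$ over $C_k$ lie in these balls. Moreover, $g$ has exactly one minimizer over each $C_k\cap B_{ki}$, and it is the only critical point of $g|_{M_{ki}}$ in $B_{ki}$.

The first assertion holds because the $\bar x_{ki}$ are all the minimizers of $\bar g_k$. For the same reason, any minimizer $x$ of $g$ over $C_k\cap B_{ki}$ is close to $\bar x_{ki}$, hence interior to the ball. Then $(x,-\nabla g(x))\in NM$ for the stratum $M$ containing $x$. Condition (iii) forces $M=M_{ki}$. By (iv) and the inverse function theorem, $g|_{M_{ki}}$ has only one critical point in a sufficiently small ball. This proves (∗).

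By (i) and the implicit function theorem, the system (4.1) for a game $f'$ near $\bar f$ in $\|\cdot\|_2$ has a unique solution $\omega(f')$ near $\bar\omega$, and this solution is Lipschitz in $f'$. Its weights are positive. By (∗), its points minimize within their respective balls. They give equal values to each agent, so they are global best replies. Thus $\omega(f')$ defines a mixed equilibrium $\mu(f')$ that is Lipschitz in $f'$.

Conversely, let $f^\nu\to\bar f$ in $\|\cdot\|_2$, and let $\mu^\nu\to\bar\mu$ weakly, with $\mu^\nu$ an equilibrium of $f^\nu$. The expected objectives converge in $\|\cdot\|_2$. By (∗), for large $\nu$ the measure $\mu^\nu_k$ has at most one atom in each $B_{ki}$ and no other mass. Weak convergence makes its atoms and weights converge to those of $\bar\mu_k$. Hence $\mu^\nu$ comes from a solution of (4.1) tending to $\bar\omega$, and eventually $\mu^\nu=\mu(f^\nu)$. This proves strong stability.

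*Step 4: conclusion.* The set of mixed equilibria is weakly compact. It is finite once each of its points is isolated. Compactness also shows that every equilibrium of a nearby game is one of the $\mu(f')$ from Step 3. These are finitely supported and strongly stable, which gives openness. Density follows by scaling a given smooth game into the ball $\|f\|_s\le1/2$ and taking $r$ large and $\varepsilon,\pi$ small. ∎

For a pure equilibrium on polytopes stratified by their faces, conditions (i), (iii) and (iv) amount to the conditions of [18, Conjecture 3.5] supplemented by strict complementarity.

## 5 Limits of the results

The orders in (3.2) are large, with $m\le(2\sqrt r\,d_0)^{3^n}$. Rapid growth is unavoidable, because the interaction can feed one agent's degeneracy into the next agent's problem.

**Proposition 5.1** (necessary growth). *Let $N\ge2$ and $C_k=[-1,1]$ for all $k$. Any orders $s,m$ for which Theorem 1.3(a) holds satisfy $s\ge r^N$ and $m\ge r^N$. For small $\varepsilon$, the bound $J$ must be at least a positive constant times $\varepsilon^{-N/(s-1)}$.*

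**Proof.** Let $\varphi$ be a polynomial private cost with $\|\varphi\|_r\le\varepsilon$. Let $\hat\varphi_k$ be the Taylor polynomial of $\varphi_k$ of degree $r$ at $0$. Put

$$f_k=\gamma x_kx_{k+1}-\hat\varphi_k(x_k)\quad(k<N),\qquad f_N=-\hat\varphi_N(x_N).$$

For small $\gamma>0$ and $\varepsilon$ we have $\|f\|_s\le1/2$. The polynomial $\rho_k=(\varphi_k-\hat\varphi_k)'$ is $O(|x_k|^r)$ at $0$. Along the curve

$$x_1=t,\qquad x_{k+1}=-\rho_k(x_k)/\gamma,$$

the first $N-1$ components of $F_{f+\varphi}$ vanish. The last is a polynomial $v(t)=O(|t|^{r^N})$. For small $\delta$, the set $E_\delta(f+\varphi)$ therefore contains an arc whose diameter is at least a constant times $\delta^{1/r^N}$. This forces $m\ge r^N$.

Suppose $s<r^N$. Let $\chi$ be a smooth function of compact support that equals $1$ near $0$, and subtract $x_N\chi(x_1/\beta)v(x_1)$ from $f_N$. This term has $\mathcal C^s$ norm $O(\beta^{r^N-s})$, so for small $\beta$ the game stays in the unit ball. A whole arc of the curve now consists of equilibria, contrary to (a).

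Finally, take $f_k=\lambda^{-s}\cos\lambda x_k$ with $\lambda^{1-s}=2\varepsilon$. Each $(f_k+\varphi_k)'$ changes sign on $[-1,1]$ a number of times at least proportional to $\lambda$. The number of equilibria is then at least proportional to $\lambda^N$. ∎

The private cost also has to depend on a bound for the games. No fixed scheme of perturbation can do without one, even if it is allowed to alter the interactions.

**Proposition 5.2** (persistent indeterminacy). *Let $N=2$ and $C_1=C_2=[-1,1]$. For every bounded family $\mathcal Q$ of $\mathcal C^\infty$ games there is a $\mathcal C^\infty$ game $f$ such that, for every $q\in\mathcal Q$, the game $f+q$ has a continuum of mixed equilibria with full support.*

**Proof.** Let $T_i$ be the Chebyshev polynomials and $\mu_0$ the arcsine probability measure on $[-1,1]$. Expand

$$q_1(x,y)=\sum_{i\ge0}q_{1i}(y)T_i(x),\qquad q_2(x,y)=\sum_{i\ge0}q_{2i}(x)T_i(y).$$

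Boundedness of $\mathcal Q$ gives numbers $b_i>0$, decreasing faster than any power of $i$, with $|q_{1i}|,|q_{2i}|\le b_i$ for all $q\in\mathcal Q$. Put $a_i=16i^2b_i$ and

$$f_1(x,y)=\sum_{i\ge1}a_iT_i(x)T_{i+1}(y),\qquad f_2(x,y)=f_1(y,x).$$

Derivatives of $T_i$ on $[-1,1]$ grow polynomially in $i$. These functions are thus smooth on the square, and we extend them smoothly to $X$.

For $\beta\in\ell^1$ with $\|\beta\|_1\le3/4$, the measure

$$\nu_\beta=\Big(1+\sum_{j\ge1}\beta_jT_j\Big)\mu_0$$

is a probability measure with full support. By orthogonality, it makes agent 1 indifferent among all strategies exactly when

$$\beta_{i+1}=-\frac2{a_i}\int q_{1i}\,d\nu_\beta\qquad(i\ge1).\tag{5.1}$$

We have $\sum_i2b_i/a_i<1/4$. For each fixed $\beta_1\in[-1/4,1/4]$, the right sides of (5.1) therefore define a contraction of the corresponding slice of the ball $\|\beta\|_1\le3/4$ into itself. So (5.1) has a solution for every such $\beta_1$.

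The same argument gives a continuum of strategies making agent 2 indifferent. Any pair of these strategies is an equilibrium. ∎

The smooth games with infinitely many mixed equilibria thus contain a translate of every compact set. Finiteness of the mixed equilibria is consequently not prevalent in the sense of [13], although it holds on an open dense set by Theorem 4.2. This contrasts with pure equilibria, whose finiteness is prevalent [1].

A gap remains between the doubly exponential bound coming from (3.2) and the singly exponential bound in Proposition 5.1.

**Question 5.3** (optimal orders). *For $N$ agents with strategy sets $[-1,1]$ and fixed $r$, can the orders $s$ and $m$ in Theorem 1.3 be taken to grow only exponentially in $N$?*
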